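\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Lemma}[Proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem{Example}[Proposition]{Example}

\newcommand{\ud}{u^{\mathrm d}}
\newcommand{\ua}{u^{\mathrm a}}
\newcommand{\rd}{r^{\mathrm d}}
\newcommand{\pd}{p^{\mathrm d}}
\newcommand{\cc}{\mathbf c}
\newcommand{\EoP}{\operatorname{EoP}}
\newcommand{\EoPt}{\operatorname{EoP}^{\mathrm{tr}}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{Randomized Policies against a Manipulative Attacker:\\
A Tight Hardness Bound with Three Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker in a Stackelberg security game can mislead a learning defender by imitating another attacker type. Gan et al.\ (2019) showed that, for a finite set of $\lambda$ types, the deterministic defender policy of highest efficiency can be computed in polynomial time and can be taken to be truthful. They also proposed a randomized heuristic. We show that neither conclusion extends to randomized policies. With three targets, one resource and payoffs written in binary, it is NP-hard, for every fixed $\varepsilon>0$, to distinguish games in which some randomized policy has efficiency $1$ from games in which all have efficiency below $(1+\varepsilon)/\lambda$. This is tight, since efficiency $1/\lambda$ is attained without learning anything about the attacker. Unless $\mathrm P=\mathrm{NP}$, three targets are also necessary: for two targets we give a polynomial-time $\frac15$-approximation. Any such algorithm has to encourage lies, because in some two-target games efficiency $1$ is attainable while truthful reporting yields at most $1/(\lambda-3)+\varepsilon$.
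\end{abstract}

\section{Introduction}

In a Stackelberg security game (SSG), a defender commits to a randomized protection of some targets and an attacker responds~\cite{tambe}. A defender who does not know the attacker's payoffs can try to learn a good commitment from his responses~\cite{letchford,blum}. Gan, Guo, Tran-Thanh, An and Wooldridge~\cite{gan} showed that the attacker can defeat this attempt by behaving like another type. Their remedy is a \emph{policy}, which announces an outcome for each type that the attacker might display. They measure the \emph{efficiency of a policy} (EoP) by the worst ratio, over the true types, between the defender's utility and the utility she would get if she knew the type.

Their main algorithmic result~\cite[Theorem~10]{gan} says that, for finitely many types, an optimal deterministic policy can be found in polynomial time, and that this policy makes truthful reporting optimal. They then introduce the quantal response (QR) policy, a heuristic that draws the outcome at random. In a few of their experiments, for instance with $500$ targets and $50$ resources, it slightly outperforms the optimal deterministic policy. One would therefore like to extend their algorithm to randomized policies. Experience with mechanism design suggests that this should be easy, since randomization often turns a hard problem into a linear program~\cite{cs}.

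We show that here it has the opposite effect. We keep the model and the EoP measure of~\cite{gan}, with one resource and an explicitly given set of $\lambda$ types.
(i) With three targets and payoffs in binary, it is NP-hard to find a randomized policy of EoP $(1+\varepsilon)/\lambda$, even if one of EoP $1$ exists (Theorem~\ref{thm:hard}). Guessing the type uniformly at random already gives $1/\lambda$ (Proposition~\ref{prp:blind}), so the bound is tight, including its leading constant.
(ii) With two targets, a fifth of the optimal EoP can be obtained in polynomial time (Theorem~\ref{thm:two}). Thus the hardness in (i) begins exactly at three targets, unless $\mathrm P=\mathrm{NP}$.
(iii) Insisting on truthful reports costs a factor of at most $\lambda$, and can cost a factor arbitrarily close to $\lambda-3$ already with two targets (Theorem~\ref{thm:truth}).

\paragraph{Additional Related Work}
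Two earlier hardness results are closest to ours. First, Gan et al.~\cite{gan} prove that maximizing the EoP over deterministic policies is NP-hard in \emph{general} Stackelberg games. From their reduction we borrow the idea of a limited supply of types for the others to imitate. Second, Gan, Xu, Guo, Tran-Thanh, Rabinovich and Wooldridge~\cite{imitative} study general Stackelberg games with a prior over the types. For the leader's expected utility, they rule out approximation factors of order $\lambda^{1-\varepsilon}$ and give a $1/\lambda$-approximation. They also introduce randomized policies, which they show to be tractable under incentive compatibility constraints and hard to approximate without them. These reductions use unrestricted payoff matrices and a growing number of leader actions. Ours uses a security game of fixed size, in which the deterministic problem is easy. The NP-hardness of Bayesian SSGs~\cite{li} likewise uses a growing number of targets. The manipulator's own problem is studied in~\cite{nguyen,birmpas}.

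Truthful mechanisms are also known to lose generality when misreports are restricted~\cite{green}, and the alternatives can then be hard to find~\cite{auletta}. In our setting all reports are allowed, and a report restricts the possible outcomes. Finally, our ``ladder'' of types adapts the classical fact that a seller cannot extract a large share of each of many widely separated buyer values; see, e.g.,~\cite{eren,hartline}. What we add is a game in which this obstruction can be avoided exactly when a scheduling instance is solvable.

\section{SSG Preliminaries}

The defender has one resource and a set $T$ of targets. She plays a \emph{coverage} $\cc\ge0$ with $\sum_{i\in T}c_i\le1$. If target $i$ is attacked while its coverage is $c$, the defender and a type-$\theta$ attacker obtain
\[
\ud(c,i)=c\,\rd_i+(1-c)\,\pd_i,\qquad
\ua_\theta(c,i)=(1-c)\,r_i^\theta+c\,p_i^\theta,
\]
where $\rd_i>\pd_i\ge0$ and $r_i^\theta>p_i^\theta$. Payoffs are rational numbers written in binary. An \emph{outcome} for $\theta$ is a coverage together with a best response of $\theta$ to it. The largest defender utility of such an outcome is denoted by $\hat u(\theta)$, and an outcome attaining it is a \emph{strong Stackelberg equilibrium} (SSE) on $\theta$.

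The set $\Theta$ of possible types is also the set of possible reports, and $\lambda=|\Theta|$. As in~\cite{gan}, learning is modeled as a report, after which the attacker behaves as the reported type would.

\begin{Definition}[\textbf{Policies and EoP}~\cite{gan}]
A \emph{randomized policy} $\pi$ assigns to each $\theta\in\Theta$ a distribution $\pi(\theta)$ over outcomes for $\theta$. It is \emph{deterministic} if all these distributions are point masses. A type-$\theta$ attacker makes a report $\theta^\pi\in\Theta$ that maximizes his expected utility $\ua_\theta(\pi(\cdot))$, breaking ties in the defender's favor. The efficiency of $\pi$ is
\[
\EoP(\pi)=\min_{\theta\in\Theta}\ \ud(\pi(\theta^\pi))/\hat u(\theta).
\]
\end{Definition}

Let $\OPT$ be the supremum of the EoP over randomized policies. Considering a type with the largest $\hat u(\theta)$ shows that $\OPT\le1$. We call $\pi$ \emph{truthful} if reporting his own type is optimal for every attacker. Its efficiency when these reports are made is $\EoPt(\pi)=\min_\theta\ud(\pi(\theta))/\hat u(\theta)\le\EoP(\pi)$.

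\paragraph{Thresholds and Lotteries}
For each type there is a unique $v$ with $\sum_i\max\{0,(r_i^\theta-v)/(r_i^\theta-p_i^\theta)\}=1$, because this sum is continuous and strictly decreasing in $v$ while it is positive. This is the usual equalizing level of an SSG~\cite{kiekintveld}. Subtracting $v$ from the type's payoffs changes none of his preferences, so we assume throughout that
\[
\ua_\theta(c,i)=w_i(\tau_i-c),\qquad w_i>0,\qquad \textstyle\sum_{i\in T}\max\{0,\tau_i\}=1 .
\]
We call the $\tau_i$ the \emph{thresholds} of $\theta$.

A distribution over outcomes matters only through the probability $x_i$ that $i$ is attacked and the probability $y_i$ that $i$ is attacked and covered. A \emph{lottery} is any vector $(x_i,y_i)_{i\in T}$ with $0\le y_i\le x_i$ and $\sum_ix_i=1$. It gives the attacker $\sum_iw_i(\tau_ix_i-y_i)$ and the defender $\sum_i(\pd_ix_i+(\rd_i-\pd_i)y_i)$. We write $[c,i]$ for the lottery with $x_i=1$ and $y_i=c$. A lottery is \emph{feasible for $\theta$} if it comes from a distribution over outcomes for $\theta$.

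\begin{Lemma}\label{lmm:feasible}
A lottery is feasible for $\theta$ if and only if $y_i\le\tau_ix_i$ for all $i$. In particular, a feasible lottery has $x_i=0$ whenever $\tau_i<0$; a truthful report gives the attacker at least $0$ under every policy; and $\hat u(\theta)=\max_{i:\tau_i\ge0}\ud(\tau_i,i)>0$.
\end{Lemma}

\begin{proof}
The positive thresholds sum to $1$, so every coverage has $c_j\le\tau_j$ for some $j$. A best response $i$ thus gives at least $0$, i.e., $c_i\le\tau_i$. Averaging gives $y_i\le\tau_ix_i$. Conversely, let $0\le c\le\tau_i$. If $i$ has coverage $c$ and each $j\ne i$ has coverage $\max\{0,\tau_j\}$, then $i$ is a best response. So $[c,i]$ is feasible. Any lottery satisfying the inequalities is a mixture of the feasible lotteries $[y_i/x_i,i]$ with $x_i>0$.
\end{proof}

Our baseline is a policy whose coverage does not depend on the report.

\begin{Proposition}\label{prp:blind}
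A truthful randomized policy $\pi$ with $\EoPt(\pi)\ge1/\lambda$ can be computed in polynomial time.
\end{Proposition}

\begin{proof}
Draw $\theta'\in\Theta$ uniformly and play an SSE coverage on $\theta'$. Among the best responses of the reported type, prescribe the one that the defender prefers. A truthful attacker always plays a true best response, so he cannot gain by lying. With probability $1/\lambda$ the draw is his type $\theta$ and the defender gets $\hat u(\theta)$. Otherwise she gets at least $0$.
\end{proof}

\section{Inviting the Attacker to Lie}

Lemma~\ref{lmm:feasible} explains why deterministic policies can be made truthful. If type $\theta$ selects $[c,i]$, it gives him at least $0$, so it is feasible for $\theta$ himself. Assigning each type what he selected yields a truthful policy whose $\EoPt$ equals the original EoP. This argument fails for lotteries. An attacker may accept, in return for compensation, an occasional attack that could never be his own best response. We start with a small game in which the defender exploits this.

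\begin{Example}\label{exp:two}
Fix $L\ge1$ and a rational $\alpha\in(0,\frac14]$, and let $\delta=\alpha^{L+2}$. There are two targets $t$ and $s$, with $\ud(c,t)=c$ and $\ud(c,s)=\delta c$. A type $(\tau,w)$ has utility $\tau-c$ on $t$ and $w(1-\tau-c)$ on $s$. Writing $x=x_t$, $y=y_t$ and $R=x_s-y_s$, his utility from a lottery is
\begin{equation}\label{eq:two}
(1+w)\tau x-y+wR-w\tau .
\end{equation}
The $\lambda=L+3$ types are $H_1=(\frac12,1)$, $H_2=(\frac12,2)$, $\theta_0=(0,1)$, and $\theta_\ell=(\alpha^{L+2-\ell},\alpha)$ for $1\le\ell\le L$. Consider the policy
\[
\pi(H_1)=[\tfrac12,t],\qquad
\pi(H_2)=2\alpha^2[\tfrac12,t]+(1-2\alpha^2)[\tfrac12,s],
\]
which gives $[1-\tau,s]$ to every other type $(\tau,w)$. The latter lotteries have $x=y=0$ and $R\le\alpha^2$, whereas $\pi(H_2)$ has $y=\alpha^2$ and $R=\frac12-\alpha^2$. Since $w(\frac12-2\alpha^2)>\alpha^2$ for $w\ge\alpha$, each of $\theta_0,\dots,\theta_L$ reports $H_1$ or $H_2$. The defender then gets at least $\alpha^2\ge\hat u(\theta_\ell)$. Types $H_1$ and $H_2$ get $0$ from these two reports and less from the others. They report $H_1$, and the defender gets her SSE utility $\frac12$. Hence $\EoP(\pi)=1$.
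\end{Example}

Under truthful reporting, the defender cannot compensate $\theta_1,\dots,\theta_L$ on target $s$ without attracting $\theta_0$. She is left with a pricing problem on $t$ with $L$ widely separated values. This gives the next theorem. Proofs not given in the main text are in the appendix.

\begin{Theorem}\label{thm:truth}
For every $\lambda\ge4$ and $\varepsilon>0$, there is an SSG with two targets, one resource and $\lambda$ types in which some randomized policy has EoP $1$, while every truthful randomized policy has $\EoPt\le\frac1{\lambda-3}+\varepsilon$. The same bound holds for the EoP of every deterministic policy.
\end{Theorem}

\section{Three Targets --- A Tight Hardness Bound}

The defender must therefore decide who should imitate whom. Our main result is that, in the worst case, no efficient way of doing so improves appreciably on Proposition~\ref{prp:blind}.

\begin{Theorem}\label{thm:hard}
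Fix $\varepsilon>0$. Given an SSG with three targets, one resource and $\lambda$ types, with payoffs in binary, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] some randomized policy has EoP $1$;
\item[(ii)] every randomized policy has EoP less than $(1+\varepsilon)/\lambda$.
\end{itemize}
Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always outputs a policy of EoP at least $\frac{1+\varepsilon}{\lambda}\OPT$.
\end{Theorem}

The same holds for every larger number of targets, since a target whose threshold is negative for all types is never attacked.

\paragraph{The Scheduling Problem}
An instance of \textsc{Interval Selection} consists of $N$ intervals $I=[a_I,b_I]$, partitioned into nonempty \emph{jobs} $J_1,\dots,J_q$. It asks for one interval from each job such that the selected intervals are pairwise disjoint. This problem is NP-hard~\cite{nakajima}, and we may assume that the $2N$ endpoints are exactly $1,\dots,2N$. For completeness, we recall the standard reduction from \textsc{Sat}. Give the literals disjoint long intervals. In the interior of each, place disjoint short intervals, one per occurrence of the literal. A variable's job consists of its two long intervals, and a clause's job consists of the short intervals of its occurrences. Selecting a long interval means making its literal false. All endpoints are distinct and can be replaced by their ranks.

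\paragraph{The Game}
We may assume that $\varepsilon\le1$ is rational. Let
\[
L=\lceil(3N+4)/\varepsilon\rceil+1,\qquad \alpha=\frac1{5L^2},\qquad \beta=\alpha^3 .
\]
For an endpoint $e\in\{1,\dots,2N\}$ and an interval $I\in J_j$, define
\[
P(e)=\beta^{L+2N+1-e},\qquad \rho_I=\beta^{2Nj}P(b_I).
\]
The function $P$ is increasing and at most $\beta^{L+1}$. The numbers $\rho_I$ are distinct, and the ranges $[\min_{I\in J}\rho_I,\max_{I\in J}\rho_I]$ of different jobs $J$ are disjoint. Let $\delta=\beta\min_I\rho_I$.

The targets are $t$, $g$ and $s$. Each type is a \emph{client} with parameters $(\tau,X,Y)$ or a \emph{host} with parameters $(P,w)$. The utilities, as functions of the coverage $c$ of the attacked target, are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $t$ & $g$ & $s$\\
\midrule
defender & $c$ & $c$ & $\delta c$\\
client $(\tau,X,Y)$ & $\tau-c$ & $-\delta^2\alpha\,(1/X+c/Y)$ & $\delta^2(1-\tau-c)$\\
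host $(P,w)$ & $-1-c$ & $P-c$ & $w(1-P-c)$\\
\bottomrule
\end{tabular}
\end{center}
We call $\tau$ the client's \emph{level} and $P$ the host's \emph{cap}. There are two \emph{main hosts}, $H_1=(\frac12,1)$ and $H_2=(\frac12,2)$. There are $N+1$ \emph{minor hosts} $h_e=(P(e),1)$, one for each left endpoint $e$ and one for $e=2N$. The clients are the following.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\tau$ & $X$ & $Y$\\
\midrule
ladder client $\ell=1,\dots,L$ & $\beta^{L+1-\ell}$ & $\beta$ & $\beta$\\
client of interval $I$ & $\rho_I$ & $\rho_I/P(a_I)$ & $\rho_I$\\
client of job $J_j$ & $\min_{I\in J_j}\rho_I$ & $\beta^{2Nj}$ & $\max_{I\in J_j}\rho_I$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\lambda\le L+3N+3$. All exponents are $O(L+N^2)$, so the game can be written down in polynomial time.

By Lemma~\ref{lmm:feasible}, a lottery feasible for a client has $x_g=0$, and one feasible for a host has $x_t=0$ and $y_g\le Px_g$. Also, $\hat u=\tau$ for a client and $\hat u=P$ for a host. Every client has $\delta\le\alpha\tau$ and $X,Y\ge\delta$, so his utilities on $g$ and $s$ lie in $[-\delta,\delta]$. Writing $R=x_s-y_s$, his utility from a lottery with $x_t=0$ is $\delta^2$ times
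\begin{equation}\label{eq:client}
R-\tau x_s-\alpha\Big(\frac{x_g}{X}+\frac{y_g}{Y}\Big).
\end{equation}

\paragraph{Unraveling}
If a client reports a client type, the defender can earn a noticeable part of his level only by having him attack $t$ at low coverage. Clients of higher levels find this far more attractive than anything a host can offer. They leave the hosts one after another, and each must be allowed to attack $t$ more often than the one before.

\begin{Lemma}\label{lmm:unravel}
Let $\theta_1,\dots,\theta_L$ be clients whose levels satisfy $\tau_\ell\le\alpha\tau_{\ell+1}$ for $\ell<L$. If $\theta_1$ reports a client in response to a randomized policy $\pi$, then $\EoP(\pi)\le\frac1L+5\alpha$.
\end{Lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:hard}]
By Lemma~\ref{lmm:unravel}, a good policy sends every interval client and job client to a host. The main hosts are needed for other types. The parameters $\tau$ and $Y$ force the interval clients to use different minor hosts, and $X$ forces the host of $I$ to have cap at least $P(a_I)$. A job client can share this host only if $I$ belongs to his job and the cap is at least $P(b_I)$. Raising the demand of $I$ from $a_I$ to $b_I$ uses the single spare host throughout $(a_I,b_I]$, so the intervals whose demand is raised must be disjoint. Conversely, a disjoint selection gives a policy that serves all types without loss.
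\end{proof}

\section{Approximating the Optimal Policy with Two Targets}

By Theorem~\ref{thm:truth}, truthful reporting cannot give a constant-factor approximation even with two targets. Such an approximation is nevertheless possible. We first let the defender offer lotteries that need not be feasible for anyone:
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\quad & \xi\\
\text{s.t.}\quad & \xi\le1,\\
& f^\theta \text{ is a lottery feasible for }\theta,\quad z^\theta\text{ is a lottery} && \text{for all }\theta,\\
& \ua_\theta(z^\theta)\ge\ua_\theta(z^{\theta'}),\quad \ua_\theta(z^\theta)\ge\ua_\theta(f^{\theta'}) && \text{for all }\theta,\theta',\\
& \ud(z^\theta)\ge\xi\,\hat u(\theta) && \text{for all }\theta .
\end{aligned}
\end{equation}
This is a linear program by Lemma~\ref{lmm:feasible}. Its value is at least $\OPT$, since any policy gives a solution with $f^\theta=\pi(\theta)$, $z^\theta=\pi(\theta^\pi)$ and $\xi=\EoP(\pi)$.

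\paragraph{Rounding}
Take an optimal solution and let $K$ be the convex hull of all the $f^\theta$ and $z^\theta$. Then $z^\theta$ maximizes $\ua_\theta$ over $K$. Name the targets $1$ and $2$ so that $\rd_1\ge\rd_2$, and define $\pi(\theta)$ according to the threshold $\tau_1$ of $\theta$.
\begin{itemize}
\item \emph{Low types} ($\tau_1<0$). Let $\pi(\theta)=[1,2]$.
\item \emph{High types} ($\tau_1>\frac12$). Let $\pi(\theta)=\frac25[\frac12,1]+\frac35[0,i]$, where $i$ maximizes $\ua_\theta(0,i)$.
\item \emph{Middle types} ($0\le\tau_1\le\frac12$). If $y_1(z^\theta)\le\tau_1$, let $\tilde z^\theta=z^\theta$. Otherwise let $\tilde z^\theta$ maximize $\ua_\theta$ over $\{z\in K:y_1(z)=\tau_1\}$, which is nonempty because $y_1(f^\theta)\le\tau_1$. Let
\[
\pi(\theta)=\tfrac15\tilde z^\theta+\tfrac15[0,1]+\tfrac15[0,2]+\tfrac25[\tfrac12,2].
\]
\end{itemize}
A middle type may gain by imitating another middle type. He can do so only by choosing a point of $K$ with $y_1>\tau_1$, and such a lie is good enough for the defender.

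\begin{Theorem}\label{thm:two}
In an SSG with two targets, one resource and finitely many types, the above randomized policy can be computed in polynomial time and satisfies $\EoP(\pi)\ge\frac15\OPT$.
\end{Theorem}

\section{Conclusion}

The tractability and truthfulness results of~\cite{gan} both depend on the policy being deterministic. For randomized policies with one resource and at least three targets, the best polynomial-time approximation ratio is asymptotically $1/\lambda$ unless $\mathrm P=\mathrm{NP}$, while two targets admit a constant ratio. Our reduction uses payoffs of exponentially different sizes, so it does not prove strong NP-hardness. It also uses the rule of~\cite{gan} that each reported type is assigned a single lottery. We leave open what happens with small integer payoffs or with messages beyond the type report, and whether the two-target problem can be solved exactly in polynomial time.

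\appendix
\section*{\LARGE Appendix}

\section{The Cost of Truthfulness}

\subsection{Proof of Theorem~\ref{thm:truth}}

\begin{proof}
Take Example~\ref{exp:two} with $L=\lambda-3$ and $5\alpha\le\varepsilon$. We have seen a policy of EoP $1$ there. Deterministic policies can be made truthful, so it suffices to bound $\xi=\EoPt(\pi)\le1$ for a truthful $\pi$.

For $0\le\ell\le L$, let $\tau_\ell$ be the threshold of $\theta_\ell$ on $t$, and let $(x_\ell,y_\ell,R_\ell)$ describe $\pi(\theta_\ell)$. Feasibility gives $y_0=0$. Type $\theta_0$ does not gain by reporting $\theta_\ell$, so \eqref{eq:two} gives $R_\ell-y_\ell\le R_0$. Hence the numbers $z_\ell=y_\ell-\alpha(R_\ell-R_0)$ satisfy $z_0=0$ and $z_\ell\ge(1-\alpha)y_\ell$.

Let $\ell\ge1$. The defender gets at most $y_\ell+\delta$ from $\pi(\theta_\ell)$, and $\hat u(\theta_\ell)=\tau_\ell$. Since $\delta\le\alpha\tau_\ell$, we obtain
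\[
z_\ell\ge(1-\alpha)(\xi\tau_\ell-\delta)\ge(\xi-2\alpha)\tau_\ell .
\]
Type $\theta_\ell$ does not gain by reporting $\theta_k$, so \eqref{eq:two} gives
\[
z_\ell-z_k\le(1+\alpha)\tau_\ell(x_\ell-x_k).
\]
Taking $k=0$ shows that $z_\ell\le2\tau_\ell$. Therefore $z_{\ell-1}\le2\alpha\tau_\ell$ for all $\ell\ge1$. Taking $k=\ell-1$ now gives $\xi-4\alpha\le(1+\alpha)(x_\ell-x_{\ell-1})$. Summing over $\ell$ yields $L(\xi-4\alpha)\le1+\alpha$, so $\xi\le\frac1L+5\alpha$.
\end{proof}

\section{Hardness with Three Targets}

\subsection{Proof of Lemma~\ref{lmm:unravel}}

\begin{proof}
Let $\xi=\EoP(\pi)$ and suppose that $\zeta=\xi-5\alpha>1/L$. Let $x_\ell,y_\ell$ be the values of $x_t,y_t$ in the lottery that $\theta_\ell$ selects, and let $U_\ell\ge0$ be his utility from it. A client of level $\tau$ values this lottery within $\delta$ of $\tau x_\ell-y_\ell$.

From $U_\ell\ge0$ we get $y_\ell\le\tau_\ell+\delta$. Since $\theta_{\ell+1}$ can make the same report as $\theta_\ell$,
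\begin{equation}\label{eq:up}
U_{\ell+1}\ge\tau_{\ell+1}x_\ell-\tau_\ell-2\delta\ge(x_\ell-3\alpha)\tau_{\ell+1}.
\end{equation}
If $\theta_\ell$ reports a client, then $g$ is not attacked and the defender gets at most $y_\ell+\delta$. In that case $y_\ell\ge\xi\tau_\ell-\delta$, and so
\begin{equation}\label{eq:down}
U_\ell\le\tau_\ell x_\ell-\xi\tau_\ell+2\delta\le(x_\ell-\xi+2\alpha)\tau_\ell .
\end{equation}

We show by induction that $\theta_\ell$ reports a client and $x_\ell\ge\ell\zeta+3\alpha$. For $\ell=1$, this follows from the hypothesis, \eqref{eq:down} and $U_1\ge0$. If it holds for some $\ell<L$, then \eqref{eq:up} gives
\[
U_{\ell+1}\ge\ell\zeta\tau_{\ell+1}>\alpha\tau_{\ell+1}\ge\delta .
\]
A host's lottery has $x_t=0$ and gives a client at most $\delta$. Hence $\theta_{\ell+1}$ reports a client, and \eqref{eq:down} gives $x_{\ell+1}\ge\ell\zeta+\xi-2\alpha=(\ell+1)\zeta+3\alpha$. We conclude that $x_L>L\zeta>1$, which is impossible for a probability.
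\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
We show that a solvable instance of \textsc{Interval Selection} gives a policy of EoP $1$, and that a policy of EoP greater than $\frac1L+5\alpha$ gives a solution. This suffices because
\[
\frac1L+5\alpha=\frac1L+\frac1{L^2}<\frac1{L-1}\le\frac{1+\varepsilon}{L+3N+3}\le\frac{1+\varepsilon}{\lambda}.
\]
The last sentence of the theorem then follows, since the EoP of a given policy can be computed in polynomial time. We will use $\alpha<1/(20N)$, which holds because $L\ge3N+5$.

\paragraph{Part (i): from a selection to a policy.}
List the selected intervals from left to right. Assign to each the minor host indexed by the left endpoint of the next one, and assign $h_{2N}$ to the last one. Assign $h_{a_I}$ to each unselected interval $I$. The assigned hosts are distinct. The host of $I$ has cap at least $P(a_I)$, and at least $P(b_I)$ if $I$ is selected. Put $R_I=k/(4N)$ if $\rho_I$ is the $k$-th smallest of the numbers $\rho$. Define $\pi$ as follows.
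\begin{itemize}
\item $\pi(H_1)=[\frac12,g]$ and $\pi(H_2)=2\beta[\frac12,g]+(1-2\beta)[\frac12,s]$. The latter has $x_g=2\beta$, $y_g=\beta$ and $R=\frac12-\beta$.
\item The host of $I$, with cap $P$, gets the lottery with $y_g=\rho_I$, $x_g=\rho_I/P$, $x_s=1-x_g$ and $y_s=x_s-R_I$. If $I\in J_j$, then $x_g\le\beta^{2Nj-(b_I-a_I)}\le\beta$. Hence $Px_s\le R_I\le x_s$, and the lottery is feasible.
\item A client of level $\tau$ gets $[1-\tau,s]$, and the unassigned minor host, with cap $P$, gets $[1-P,s]$. We call these lotteries \emph{idle}. They have $R\le\beta$.
\end{itemize}
All the lotteries have $x_t=0$ and give the defender at least $y_g$. Apart from $\pi(H_1)$ and $\pi(H_2)$, they have $R\le\frac14$ and $x_g\le\beta$. We check that the defender gets at least $\hat u(\theta)$ against each type $\theta$.

\emph{Interval and job clients.} Let $I$ be the client's own interval, or the selected interval of his job. Then $\tau\le\rho_I$. The lottery of the host of $I$ has $x_g\le X$ and $y_g\le Y$, so its value in \eqref{eq:client} is at least $R_I-3\alpha$. A lottery of $\pi$ with $y_g<\rho_I$ is idle or belongs to the host of an interval with smaller $\rho$. Its value in \eqref{eq:client} is at most
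\[
R\le R_I-\frac1{4N}+\beta<R_I-3\alpha .
\]
So every optimal report has $y_g\ge\rho_I\ge\tau$.

\emph{Ladder clients.} The value of $\pi(H_2)$ in \eqref{eq:client} is at least $\frac12-2\beta-3\alpha>\frac14$. So the client reports a main host, and $y_g\ge\beta\ge\tau$.

\emph{Minor hosts.} A minor host with cap $P$ has utility $R-y_g+P(x_g-x_s)$. This is at least $\frac12-3\beta$ for the report $H_2$, and at most $\frac14+\beta$ for any report other than a main host. So he reports a main host, and $y_g\ge\beta\ge P$.

\emph{Main hosts.} Their utility is $(\frac12x_g-y_g)+w(R-\frac12x_s)$. It is $0$ for the reports $H_1$ and $H_2$, and at most $\frac\beta2+w(\frac14-\frac{1-\beta}2)<0$ for all others. Both report $H_1$, which the defender prefers, and she gets $\frac12$.

Thus $\EoP(\pi)=1$.

\paragraph{Part (ii): from a policy to a selection.}
Let $\xi=\EoP(\pi)>\frac1L+5\alpha$. Apply Lemma~\ref{lmm:unravel} with ladder clients $2,\dots,L$ as $\theta_2,\dots,\theta_L$. It shows that ladder client $1$, all interval clients and all job clients report hosts.

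Suppose that a client $(\tau,X,Y)$ reports a host. The defender gets at most $y_g+\delta$ from that host's lottery, so $y_g\ge\xi\tau-\delta\ge\alpha\tau$. Moreover, \eqref{eq:client} is nonnegative and $R\le1$. Therefore
\begin{equation}\label{eq:window}
\alpha\tau\le y_g\le Y/\alpha,\qquad x_g\le X/\alpha .
\end{equation}

\smallskip\noindent\emph{Claim 1. If clients $(\tau,X,Y)$ and $(\tau',X',Y')$, possibly equal, report the same host, then $\tau\le Y'$. If it is a minor host with cap $P$, then also $\tau\le PX'$.}

Indeed, by \eqref{eq:window} and $y_g\le Px_g$, the ratios $\tau/Y'$ and $\tau/(PX')$ are at most $\alpha^{-2}<\beta^{-1}$. They are integer powers of $\beta$, so they are at most $1$.

\smallskip\noindent\emph{Claim 2. All interval clients and job clients report minor hosts.}

Against $H_1$ the defender gets at least $\xi/2>2\alpha$. A lottery feasible for a client or a minor host is worth at most $\beta$ to her. So $H_1$ reports a main host, whose lottery has $y_g>2\alpha-\delta>\alpha$. All clients have $Y/\alpha\le\alpha^2$, so by \eqref{eq:window} none of them reports this host. Ladder client $1$ reports a host whose cap is at least $y_g\ge\alpha\beta^L>\beta^{L+1}$. This must be the other main host. Interval clients and job clients have $Y<\beta^L$, so by Claim~1 they do not report that host either. This proves Claim~2.

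\smallskip
Assign to each interval the minor host that its client reports. By Claim~1, these hosts are distinct, because the $\rho_I$ are distinct, and the host of $I$ has cap at least $P(a_I)$. Exactly one minor host is left over. Claim~1 also shows that different job clients report different hosts, because their ranges $[\tau,Y]$ are disjoint. We select an interval from each job $J_j$ as follows.
\begin{itemize}
\item Suppose that the client of $J_j$ reports the same host as the client of an interval $I$. By Claim~1, $\rho_I$ lies in the range of $J_j$, so $I\in J_j$. By the same claim, the cap is at least $\rho_I/\beta^{2Nj}=P(b_I)$. Select $I$.
\item Otherwise he reports the leftover host, which happens for at most one job. Let $I\in J_j$ have the smallest $\rho_I$. By Claim~1, the cap of the leftover host is at least $\rho_I/\beta^{2Nj}=P(b_I)$. Select $I$ and reassign it to the leftover host.
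\end{itemize}
The intervals still have distinct hosts. The host $h_e$ of $I$ has $e\ge a_I$, and $e\ge b_I$ if $I$ is selected.

Suppose that two selected intervals intersect, and let $e$ be the smaller of their right endpoints. Since endpoints are distinct, both left endpoints are less than $e$. Let $k$ be the number of intervals with $a_I\ge e$. These $k$ intervals and the two selected ones occupy $k+2$ minor hosts of index at least $e$. Only $k+1$ such hosts exist. Hence the selected intervals are pairwise disjoint.
\end{proof}

\section{Correctness of the Two-Target Algorithm}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
The policy is computed by solving Program~\eqref{eq:lp} and at most $\lambda$ further linear programs. Let $\xi\in[\OPT,1]$ be the value of Program~\eqref{eq:lp}.

\paragraph{(i) Feasibility.}
We use Lemma~\ref{lmm:feasible}. A low type has $\tau_2=1$, so $[1,2]$ is feasible. For a high type, $[\frac12,1]$ is feasible, and so is $[0,i]$ because $\ua_\theta(0,i)>0$. For a middle type, write $\tilde z^\theta=(x_i,y_i)_{i=1,2}$. We need
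\[
y_1\le\tau_1(x_1+1)\qquad\text{and}\qquad y_2+1\le\tau_2(x_2+3).
\]
The first inequality holds because $y_1\le\tau_1$. The second holds because $y_2\le x_2\le1$ and $\tau_2\ge\frac12$.

\paragraph{(ii) The defender's utility.}
A high type's lottery gives the defender at least $\rd_1/5$, which is at least $\hat u(\theta)/5$ for every $\theta$. The lottery of a middle type $\theta'$ satisfies
\begin{equation}\label{eq:mid}
\ud(\pi(\theta'))\ge\tfrac15\big(\ud(\tilde z^{\theta'})+\pd_1+\rd_2\big).
\end{equation}
The lottery $[1,2]$ gives the defender $\rd_2$. It gives every attacker at most $0$, so no attacker strictly prefers it to his own lottery. Since ties favor the defender, it suffices to find, for each $\theta$, one optimal report worth at least $\xi\hat u(\theta)/5$ to her.

\emph{Low types.} Here $\hat u(\theta)=\rd_2$, and every lottery of $\pi$ is worth at least $\rd_2/5$ to the defender.

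\emph{High types.} We have $\ua_\theta(\frac12,2)<0<\ua_\theta(\frac12,1)$. So a middle type's lottery gives $\theta$ less than $\frac35\max_i\ua_\theta(0,i)$, and his own gives him more. Hence some high type is an optimal report.

\emph{Middle types.} First, $\tilde z^\theta$ maximizes $\ua_\theta$ over $\{z\in K:y_1(z)\le\tau_1\}$. This is clear if $\tilde z^\theta=z^\theta$. Otherwise $y_1(z^\theta)>\tau_1$, and any point of that set can be moved towards $z^\theta$ until $y_1=\tau_1$ without lowering $\ua_\theta$.

If some high type is an optimal report for $\theta$, we are done. If not, take $\theta'=\theta$ when the truthful report is optimal, and any optimal report $\theta'$ otherwise. In the latter case $\theta'$ is a middle type with $\ua_\theta(\tilde z^{\theta'})>\ua_\theta(\tilde z^\theta)$, so $y_1(\tilde z^{\theta'})>\tau_1$. In both cases, either $\tilde z^{\theta'}=z^\theta$ or $y_1(\tilde z^{\theta'})\ge\tau_1$.

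If $\tilde z^{\theta'}=z^\theta$, then \eqref{eq:mid} gives the defender at least $\ud(z^\theta)/5\ge\xi\hat u(\theta)/5$. If $y_1(\tilde z^{\theta'})\ge\tau_1$, it gives her at least
\[
\tfrac15\big((\rd_1-\pd_1)\tau_1+\pd_1+\rd_2\big)=\tfrac15\big(\ud(\tau_1,1)+\rd_2\big)\ge\tfrac15\hat u(\theta).
\]
Therefore $\EoP(\pi)\ge\xi/5\ge\OPT/5$.
\end{proof}

\end{document}
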